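# Limits of Discretizing Feedback Linearization: The Query Complexity of Feasibility with a Bounded Constraint Jacobian

Claude

*Autonomous unpublished manuscript*

## Abstract

When the constraint Jacobian is bounded and uniformly of full row rank, the feedback linearization (FL) flow removes infeasibility at an exponential rate. We ask how much of this speed an algorithm can retain when the Jacobian is also Lipschitz. Let $\kappa$ be the ratio of the upper and lower bounds on its singular values, and let $H$ be the initial violation in Newton–Kantorovich units. For all $\kappa$ above a universal constant, we prove that the dimension-free number of constraint evaluations needed to reach the region of quadratic convergence lies between two quantities of the form
$$
\mathrm{const}\cdot H\exp\big(-\mathrm{const}\cdot\sqrt{\log H}/\kappa\big).
$$
The lower bound holds for randomized algorithms and a single constraint in high dimension, even for halving the violation. The upper bound is attained by damped FL steps with safeguarded momentum. Thus a sufficiently large constant condition number already forces $H^{1-o(1)}$ evaluations, and the classical $O(H)$ bound is optimal exactly when $\kappa=\Omega(\sqrt{\log H})$. The same law holds for finding stationary points of smooth objectives with bounded gradients.

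## 1 Introduction

Methods for nonlinear programming often start from an infeasible point and must drive the constraint violation to zero. In continuous time this is a control problem, with the Lagrange multipliers as inputs and the constraint values as outputs [2]. Feedback linearization (FL) chooses the multipliers so that the outputs obey a stable linear equation.

Zhang, Raghunathan, Shamma and Li [1] gave a global theory of this flow, assuming bounded first derivatives, an objective bounded below, and a uniform linear independence constraint qualification (LICQ). In their Theorem 1 the violation decays exponentially and the best Karush–Kuhn–Tucker (KKT) gap decays as $O(1/\sqrt T)$. They also related the Euler discretization to sequential quadratic programming (SQP) and proposed a momentum variant, leaving open whether momentum improves the worst-case rate.

The discrete guarantees for feasibility are far weaker. The flow halves the violation in a time that depends on neither its initial size nor the curvature of the constraints. The standard bound for damped Euler steps is linear in both [3].

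This gap raises three questions. The first is whether some other discretization, or any algorithm, recovers the exponential rate. The second is how much momentum can gain. The third is whether the bounded-gradient assumption of [1] lowers the cost of stationarity. The usual hard instances [5] do not answer them, because their gradients grow like the square root of the number of queries they withstand.

**Our contributions.** We assume the Jacobian bounds of [1] and a Lipschitz Jacobian. The condition number $\kappa$ and the scaled initial violation $H$ are defined in Section 2, and $c,C,\kappa_0$ denote positive universal constants.

1. For $\kappa\ge\kappa_0$, every randomized algorithm needs $cH\exp(-C\sqrt{\ln H}/\kappa)$ evaluations to halve the violation of a single constraint, in dimension polynomial in $H$ (Section 3).
2. For every $\kappa\ge1$ and any number of equality constraints, a deterministic momentum scheme reaches the region of quadratic convergence within $CH\exp(-c\sqrt{\ln H}/\kappa)$ evaluations (Section 4).
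3. Both bounds carry over to $\epsilon$-stationarity of $L$-smooth objectives with initial gap $\Delta$ and gradient bound $M$, with $H=L\Delta/\epsilon^2$ and $\kappa=M/\epsilon$. The lower bound $\Omega(L\Delta/\epsilon^2)$ of [5] uses $\kappa$ of order $\sqrt H$. We show that order $\sqrt{\log H}$ is necessary and sufficient (Section 5).

Appendix A discusses earlier work and the techniques we borrow.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, and $J_h$ is the Jacobian of $h$. Vector inequalities and the positive part $x^+$ are coordinatewise. A function is $L$-smooth if its gradient is $L$-Lipschitz.

## 2 Feedback Linearization (FL) and the query model

**FL for equality-constrained optimization [1, 2].** Consider
$$
\min_x f(x)\qquad\text{s.t.}\quad h(x)=0,\tag{1}
$$
with $h:\mathbb R^n\to\mathbb R^m$. With the identity metric and a positive diagonal gain $K$, the FL dynamics are
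$$
\dot x=-\nabla f-J_h^\top\lambda,\qquad \lambda=-(J_hJ_h^\top)^{-1}(J_h\nabla f-Kh).\tag{2}
$$
They give $h(x(t))=e^{-Kt}h(x(0))$. Progress is measured by
$$
\texttt{KKT-gap}(x,\lambda)=\max\{\|\nabla f(x)+J_h(x)^\top\lambda\|,\ \|h(x)\|_\infty\}.
$$

We use three assumptions. The first two are the conditions on $h$ in [1], written with non-strict inequalities. The third is the usual condition for discretization.

**Assumption 1.** $\|J_h(x)\|\le M$ for all $x$.

**Assumption 2.** $J_h(x)J_h(x)^\top\succeq D^{-2}I$ for all $x$.

**Assumption 3.** $\|J_h(x)-J_h(y)\|\le L\|x-y\|$ for all $x,y$.

For a starting point $x_0$, put
$$
\kappa=MD,\qquad H=LD^2\|h(x_0)\|.
$$
Replacing $h$ by $LD^2h(x_0+\cdot/(LD))$ preserves both quantities and gives $x_0=0$ and $L=D=1$. We write $\mathcal C(H,\kappa)$ for the class of all maps, in all dimensions, that satisfy Assumptions 1–3 with $L=D=1$ and $M=\kappa$, and have $\|h(0)\|\le H$.

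**The damped FL step.** Take an Euler step of (2) with $f\equiv0$ and stepsize $\eta$, where $\eta K=\min\{1,1/\|h(x)\|\}I$. This is the damped Gauss–Newton step
$$
y=x-\frac{J_h(x)^\top\big(J_h(x)J_h(x)^\top\big)^{-1}h(x)}{\max\{1,\|h(x)\|\}}.\tag{3}
$$
On $\mathcal C(H,\kappa)$, Taylor's inequality gives
$$
\|h(x)\|>1\quad\Longrightarrow\quad\|y-x\|\le1,\qquad\|h(y)\|\le\|h(x)\|-\tfrac12.\tag{4}
$$
If $\|h(x)\|\le1$, then (3) is a full SQP step and $\|h(y)\|\le\|h(x)\|^2/2$. So at most $2H$ damped steps precede quadratic convergence [3]. We study the cost of this first phase.

**The query model.** An algorithm knows the dimensions, $H$ and $\kappa$. It adaptively chooses points $x^1,x^2,\dots$, possibly at random, and its output counts as a query. A *first-order* algorithm receives $h(x^t)$ and $J_h(x^t)$. A *local* algorithm receives the germ of $h$ at $x^t$, which includes every derivative that exists there.

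Let $Q(H,\kappa)$ be the least $q$ such that some first-order algorithm, on every $h\in\mathcal C(H,\kappa)$, queries a point with $\|h\|\le1$ within $q$ queries with probability at least $1/2$.

## 3 Lower bound for reaching feasibility

We first show that a bounded condition number does not in general permit a polynomial improvement over (3) (Contribution 1).

**Theorem 1.** *There are universal constants $\kappa_0\ge1$ and $c,C>0$ with the following property. For all $H\ge2$ and $\kappa\ge\kappa_0$, there are a dimension $n\le CH^C$ and a random function $h:\mathbb R^n\to\mathbb R$ such that:*

1. *Every realization is $1$-smooth, has $h(0)=H$, and satisfies $1\le\|\nabla h(x)\|\le\kappa$ for all $x$.*
2. *For every local algorithm, with probability at least $3/4$,*
$$
h(x^t)>H/2\qquad\text{for all }t\le cH\exp\big(-C\sqrt{\ln H}/\kappa\big).
$$
3. *Consequently, $Q(H,\kappa)\ge cH\exp(-C\sqrt{\ln H}/\kappa)$.*

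The proof is in Appendix B. It starts from the function
$$
x\mapsto\min_{0\le i\le N}\big\{\|(x_{i+1},\dots,x_N)\|+Pi\big\},
$$
which discards leading coordinates at price $P$ each and pays the norm of the rest. This function is $1$-Lipschitz for every $N$, and its range is at most $PN$. At ties, its generalized gradients average normalized tails on $O(\log H)$ scales, so their norms fall by only a factor $O(\sqrt{\log H})$. This handles $\kappa$ of order $\sqrt{\log H}$.

For smaller $\kappa$ we integrate over $p$ logarithmic scales of prices. That multiplies both the smallest slope and the Lipschitz constant by $p$. The key fact is that the failure of convexity does not grow with $p$ (Lemma 1). A Lipschitz envelope therefore removes the factor $p$ from the Lipschitz constant while keeping it in the slope. The condition number becomes $O(\sqrt{\log H}/p)$, and the range grows by a factor $e^p$.

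**Remark 1 (Consequences for FL).** Combine this $h$ with any objective chosen independently of it. The choice $f\equiv0$ meets the assumptions of [1, Theorem 1]. Statement 2 keeps the KKT gap above $H/2$ for every multiplier. Since it bounds $h$ itself, it also applies to the inequality constraint $h(x)\le0$. It covers every discretization of the FL, FL-momentum and FL-PI dynamics of [1] that evaluates $h$ locally, whatever its gains, metric or line search.

## 4 Momentum acceleration for reaching feasibility

Theorem 1 leaves room for a subpolynomial saving, and momentum achieves it (Contribution 2). Put $\varphi=2\|h\|$ and
$$
G_j(x,y)=\frac{\varphi(x)-\varphi(y)}{2^j}-\frac{\|y-x\|^2}{4^{j+1}}.
$$
Choose
$$
\tau=\Big\lfloor\frac{\sqrt{\ln H}}{30\kappa}\Big\rfloor,\qquad k=\lceil576\kappa^2\tau\rceil,\qquad b_0=\frac34,\qquad b_j=\frac34-\frac{\lceil j/k\rceil}{2\tau}\quad(1\le j\le k\tau).
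$$

> **Damped FL with recursive momentum**
>
> $\mathsf A_0(x)$: query and return the point $y$ in (3).
>
> $\mathsf A_j(x)$, for $j\ge1$: compute $y=\mathsf A_{j-1}(x)$ and query $w=y+(y-x)$. If $G_j(x,w)\ge b_j$, return $w$. Otherwise return $\mathsf A_{j-1}(y)$.
>
> Query $x=0$ and repeat $x\leftarrow\mathsf A_{k\tau}(x)$. Halt as soon as any queried point has $\|h\|\le1$.

**Theorem 2.** *Let $H\ge2$, $\kappa\ge1$ and $h\in\mathcal C(H,\kappa)$. The algorithm halts after at most*
$$
56\,H\exp\Big(-\frac{\sqrt{\ln H}}{105\,\kappa}\Big)
$$
*first-order queries.*

The proof is in Appendix C. An accepted momentum step saves a recursive call. A rejected one shows that the path turns, and Assumption 1 limits how much a descending path can turn across scales.

Theorems 1 and 2 together give the following.

**Corollary 1.** *As $H\to\infty$:*

1. *For each fixed $\kappa\ge\kappa_0$, $Q(H,\kappa)=H\exp(-\Theta(\sqrt{\log H}/\kappa))$, with universal constants in the exponent.*
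2. *For any $\kappa=\kappa(H)\ge1$, $Q(H,\kappa)=\Theta(H)$ if and only if $\kappa=\Omega(\sqrt{\log H})$.*

## 5 Extension to stationarity

The same arguments apply to the other part of the KKT gap (Contribution 3).

**Theorem 3.** *Consider $L$-smooth functions $f$, in arbitrary dimension, with $\|\nabla f\|\le M$ and $f(0)-\inf f\le\Delta$. Let $H=L\Delta/\epsilon^2\ge2$ and $\kappa=M/\epsilon\ge1$.*

1. *A deterministic algorithm finds a point with $\|\nabla f\|<\epsilon$ within $56H\exp(-\sqrt{\ln H}/(105\kappa))$ evaluations of $f$ and $\nabla f$.*
2. *If $\kappa\ge\kappa_0$, every local algorithm that finds such a point with probability at least $1/2$ needs $cH\exp(-C\sqrt{\ln H}/\kappa)$ queries in the worst case, for universal $c,C>0$.*

The proof is in Appendix D. Adding a variable $x_{n+1}$ and the constraint $x_{n+1}=0$ turns Statement 2 into a lower bound for (1) from a feasible start. Hence a gradient bound improves on $L\Delta/\epsilon^2$ by a diverging factor exactly when $M/\epsilon=o(\sqrt{\log H})$.

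## 6 Conclusion

For condition numbers above a universal constant, we determined the dimension-free cost of reaching feasibility, up to constant factors and the constant in the exponent. On the hard instances the FL flow needs time of order $\log H$, while every algorithm needs $H^{1-o(1)}$ evaluations. Momentum yields a diverging worst-case gain exactly when $\kappa=o(\sqrt{\log H})$.

The results have three limitations. First, the constants are not optimized: $\kappa_0$ is large, and Theorem 2 improves on $2H$ only for very large $H$. We do not determine the complexity for $1<\kappa<\kappa_0$. Second, the hard instances have many more variables than constraints, so they say nothing about square systems or fixed dimension. Third, we assume no bounds on derivatives beyond a Lipschitz Jacobian.

## References

[1] R. Zhang, A. Raghunathan, J. Shamma, N. Li. Constrained optimization from a control perspective via feedback linearization. NeurIPS, 2025. arXiv:2503.12665.

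[2] V. Cerone, S. M. Fosson, S. Pirrera, D. Regruto. A new framework for constrained optimization via feedback control of Lagrange multipliers. arXiv preprint, 2024.

[3] B. Polyak, A. Tremba. Solving underdetermined nonlinear equations by Newton-like method. arXiv:1703.07810.

[4] Yu. Nesterov. Modified Gauss–Newton scheme with worst case guarantees for global performance. *Optim. Methods Softw.* 22, 2007.

[5] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[6] N. Yudin, A. Gasnikov. Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355.

[7] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[8] G. Kornowski, O. Shamir. On the complexity of finding small subgradients in nonsmooth optimization. arXiv:2209.10346.

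[9] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.

[10] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55, 1986.

[11] R. Hooke, T. A. Jeeves. "Direct search" solution of numerical and statistical problems. *J. ACM* 8, 1961.

[12] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102, 1990.

[13] J. M. Danskin. The theory of max-min, with applications. *SIAM J. Appl. Math.* 14, 1966.

[14] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

## A Related Literature

**Newton-type methods for feasibility.** Under Assumptions 2 and 3, Polyak and Tremba [3, Theorem 3] bound the number of damped steps by $\max\{0,\lceil2H\rceil-2\}$. Nesterov [4] proves a comparable guarantee for a regularized Gauss–Newton method. Neither uses Assumption 1. Our results measure what that assumption adds.

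**Oracle lower bounds.** The closest work on equations is by Yudin and Gasnikov [6]. They prove lower bounds for methods of Gauss–Newton type, which obey a linear-span condition. These include a bound for the global phase of a solvable system, based on one equation and a zero-chain. Carmon et al. [5] prove the $\Omega(L\Delta/\epsilon^2)$ bound for stationarity, using a chain of length $N$ whose gradient bound has order $\sqrt N$.

To our knowledge, these results give no nearly linear lower bound at bounded $\kappa$. By Theorems 2 and 3, an exactly linear one is impossible there. The lower bounds of [8, 9] for Lipschitz functions concern nonsmooth objectives and Goldstein stationarity.

**Techniques.** Robust zero-chains and their random embedding come from [5, 7]. We combine the soft projection of [5] with a perspective transform so that LICQ holds far from the origin. Smoothing by an infimal and then a supremal convolution follows Lasry and Lions [10].

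The step $y+(y-x)$ is the pattern move of Hooke and Jeeves [11]. Summing squared turning over dyadic scales is a standard idea of quantitative rectifiability [12]. The new ingredients are the function (6) below, its approximate Jensen inequality, and the resulting matching rates.

## B Proof of Theorem 1

Fix an integer $N\ge1$ and real numbers $a,p$ with
$$
1\le p\le a,\qquad B:=500e^pN,\qquad a^2\ge2\ln(B+6).\tag{5}
$$
For $x\in\mathbb R^N$ and $0\le i\le N$, define
$$
R_i(x)=\Big(a^2+\sum_{k>i}(x_k^+)^2\Big)^{1/2},\qquad
F_0(x)=\int_{500}^{500e^p}\min_{0\le i\le N}\{aR_i(x)+Pi\}\,\frac{dP}{P}.\tag{6}
$$
Each $R_i$ is $1$-Lipschitz and each $aR_i$ is $1$-smooth. The measure $dP/P$ has total mass $p$, so $F_0-\frac p2\|\cdot\|^2$ is concave. Moreover, $F_0$ is nondecreasing, depends only on $x^+$, and takes values in $[a^2p,\,a^2p+B]$.

### B.1 An approximate Jensen inequality

**Lemma 1.** *Let $Y$ be a finitely supported random vector in $\mathbb R^N$ with mean $y$ and $0\le Y\le2y$. Then*
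$$
F_0(y)\le\mathbb EF_0(Y)+32a\,\mathbb E\|Y-y\|.
$$

*Proof.* Let $t_i=R_i(y)$, so that $a=t_N\le\dots\le t_0$. The interval $(t_k,t_{k-1})$ is nonempty exactly when $y_k>0$, and on it we set $\xi(t)=Y_k/y_k-1\in[-1,1]$. Put $d=\|Y-y\|$ and
$$
Z(t)=\Big(a^2+\int_a^t2s\,(1+\xi(s))^2ds\Big)^{1/2},\qquad a\le t\le t_0.
$$
Since $y_k=0$ forces $Y_k=0$, we have
$$
Z(t_i)=R_i(Y),\qquad\int_a^{t_0}2s\,\xi(s)^2ds=d^2,\qquad Z'=\frac{t(1+\xi)^2}{Z}\ge0\quad\text{a.e.}
$$
The number $Z(t)$ is the norm of $(a,\sqrt{2s}\,(1+\xi(s)))$ in $\mathbb R\oplus L^2[a,t]$, and this norm equals $t$ when $\xi=0$. As $\mathbb E\xi=0$, the triangle inequality and convexity give
$$
|Z(t)-t|\le d,\qquad\mathbb EZ(t)\ge t.\tag{7}
$$

*Step 1: one price.* Let $\nu$ be the largest convex function on $[a,t_0]$ with $\nu(t_i)\le i$ for all $i$. It is piecewise linear and nonnegative, with $\nu(t_0)=0$. Thus $\mu=-\nu'$ is nonnegative and nonincreasing. For $q=P/a$,
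$$
\min_i\{t_i+qi\}=\min_t\{t+q\nu(t)\}=a+\int_a^{t_0}\min\{1,q\mu\}\,dt.
$$
For every $i$ we also have
$$
R_i(Y)+qi\ge Z(t_i)+q\nu(t_i)=a+\int_a^{t_i}Z'\,dt+\int_{t_i}^{t_0}q\mu\,dt\ge a+\int_a^{t_0}\min\{Z',q\mu\}\,dt.
$$
For $z,b\ge0$, write
$$
\min\{z,b\}-\min\{1,b\}=\mathbf 1_{b>1}(z-1)-\Gamma(z,b),\qquad
\Gamma(z,b)=\begin{cases}(z-b)^+,&b>1,\\(b-z)^+,&b\le1.\end{cases}
$$
The set $\{q\mu>1\}$ is an initial interval of $[a,t_0]$. Its right endpoint $\theta_P$ is not random, and we take $\theta_P=a$ if the set is empty. Therefore
$$
\min_i\{R_i(Y)+qi\}-\min_i\{R_i(y)+qi\}\ge Z(\theta_P)-\theta_P-\int_a^{t_0}\Gamma(Z',q\mu)\,dt.\tag{8}
$$

*Step 2: all prices.* We have $\Gamma(z,0)=0$ and
$$
\int_0^\infty\Gamma(z,b)\frac{db}b=z\ln z-z+1=:\Phi(z).
$$
Multiply (8) by $a$, integrate against $dP/P$, and take expectations. By (7),
$$
\mathbb EF_0(Y)-F_0(y)\ge-a\,\mathbb E\int_a^{t_0}\Phi(Z')\,dt.
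$$

*Step 3: the error.* It remains to show $\int_a^{t_0}\Phi(Z')\,dt\le32d$. We may assume $d>0$.

For $t\le2d$ we have $Z\le3d$ and $Z'\le8d/Z$, so $\Phi(Z')\le1+Z'\ln(8d/Z)$. This range contributes at most
$$
2d+\int_0^{8d}\ln(8d/s)\,ds=10d.
$$
For $t>2d$ we have $Z\ge t/2$, so $|Z'-1|\le6|\xi|+2d/t$. Since $\Phi(z)\le(z-1)^2$, this range contributes at most
$$
72\int_{t>2d}\xi^2\,dt+8d^2\int_{2d}^\infty\frac{dt}{t^2}\le72\cdot\frac{d^2}{4d}+4d=22d.\qquad\square
$$

### B.2 The Lipschitz envelope

Put $\ell(w)=\sqrt{1+\|w\|^2}$ and $\Lambda=132a$. Define
$$
F_1(z)=\min_w\{F_0(z-w)+\Lambda\ell(w)\},\qquad F_2(x)=\max_z\{F_1(z)-p\|z-x\|^2\}.
$$
Both extrema are attained, because $F_0$ and $F_1$ are bounded and continuous.

Call $x\in\mathbb R^N$ *admissible* if $x_1\ge20$ and, for every $k$, the inequality $x_k\ge26$ implies $k<N$ and $x_{k+1}\ge20$.

**Lemma 2.** *The function $F_2$ has the following properties.*

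1. *It is $2p$-smooth, $\|\nabla F_2\|\le\Lambda$, and $\sup F_2-\inf F_2\le B$.*
2. *$0\le\nabla F_2(x)\le2p\,x^+$, and $\partial_kF_2(x)=0$ if $x_k>a+2B+1$.*
3. *$\|\nabla F_2(x)\|\ge p/6$ at every admissible $x$.*

*Proof.* We first prove Statements 1 and 2. Neither convolution increases the oscillation, which gives the bound $B$.

The function $F_1-\frac p2\|\cdot\|^2$ is a minimum of concave functions, hence concave. The quadratic form $\frac p2\|z\|^2-p\|z-x\|^2-p\|x\|^2$ is negative semidefinite. Thus $F_2-p\|\cdot\|^2$ is a partial maximum of a jointly concave function, and is concave. Also $F_2+p\|\cdot\|^2$ is convex. By Fact 1 in Appendix E, $F_2$ is $2p$-smooth. If $z$ is a maximizer for $x$, then
$$
g:=\nabla F_2(x)=2p(z-x).
$$

Call $i$ *active* at $y$ if it attains the minimum in (6) for some $P\in[500,500e^p]$. Comparing $i$ with $N$ bounds $R_i(y)$. For $i\ge1$, comparing $i$ with $i-1$ gives $500\le a(R_{i-1}(y)-R_i(y))\le(y_i^+)^2/2$. Hence an active index satisfies
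$$
R_i(y)\le a+B,\qquad\text{and}\qquad y_i\ge31\ \text{ if }i\ge1.\tag{9}
$$

Let $w$ be a minimizer for $F_1(z)$ and put $y=z-w$. Comparison with $w=0$ gives $\|w\|\le B+1$. Let $i(P)$ be the smallest minimizing index at $y$. Freezing these indices in (6) gives a smooth majorant of $F_0$ that touches it at $y$. The first-order condition for $w$ is therefore
$$
g(w):=\frac{\Lambda w}{\ell(w)}=\int_{500}^{500e^p}a\nabla R_{i(P)}(y)\,\frac{dP}P.\tag{10}
$$
It follows that $0\le g(w)\le py^+$. So $w\ge0$, and $w_k>0$ forces $y_k>0$. Consequently $0\le w\le z^+$ and $g(w)\le pz^+$.

Apply Fact 2 to $F_1(z)=\min_y\{F_0(y)+\Lambda\ell(z-y)\}$. Together with the maximality of $z$, it gives $\min_w\langle g(w),v\rangle\le\langle g,v\rangle$ for all $v$, where $w$ ranges over the compact set of minimizers. By separation,
$$
g=\sum_j\alpha_j\,g(w^j)\tag{11}
$$
for finitely many minimizers $w^j$ and convex weights $\alpha_j$.

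This gives $\|g\|\le\Lambda$ and $0\le g\le pz^+$. Then $x\le z\le x+z^+/2$, so $z^+\le2x^+$ and $g\le2px^+$. If $g_k>0$, then (9) and (10) show that some minimizer has $y_k\le a+B$. Hence $x_k\le z_k\le a+2B+1$. Statements 1 and 2 follow.

We now prove Statement 3. We may assume $\|g\|\le p$, so that $\|z-x\|\le1/2$.

*Step 1: the minimizers in (11) cannot all be far away.* Let $\bar\ell=(\sum_j\alpha_j/\ell(w^j))^{-1}$, and let $W$ equal $w^j$ with probability $\bar\ell\alpha_j/\ell(w^j)$. Then
$$
\mathbb E\ell(W)=\bar\ell,\qquad\bar w:=\mathbb EW=\bar\ell g/\Lambda.
$$
Define $Y_k=z_k^+-W_k$ if $\bar w_k\le z_k^+/2$, and $Y_k=0$ otherwise. With $\bar y=\mathbb EY$,
$$
0\le Y\le2\bar y,\qquad0\le z^+-\bar y\le2\bar w,\qquad\mathbb E\|Y-\bar y\|\le\mathbb E\|W-\bar w\|\le2\bar\ell.
$$
Monotonicity gives $F_0(Y)\le F_0(z-W)=F_1(z)-\Lambda\ell(W)$. Use $w=z^+-\bar y$ as a competitor for $F_1(z)$, then apply Lemma 1 and $\|g\|\le a$:
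$$
F_1(z)\le F_0(\bar y)+\Lambda+2\bar\ell\|g\|\le F_1(z)-\Lambda\bar\ell+64a\bar\ell+\Lambda+2a\bar\ell.
$$
Since $\Lambda=132a$, we get $\bar\ell\le2$, that is, $\sum_j\alpha_j/\ell(w^j)\ge1/2$. The indices with $\ell(w^j)\le4$ therefore carry $\alpha$-weight at least $1/3$. For each of them, $y=z-w^j$ satisfies $\|y-x\|\le5$.

*Step 2: nearby minimizers share a direction of increase.* Define $v_k=x_k^+/R_{k-1}(x)$ if $R_{k-1}(x)\le a(B+6)$, and $v_k=0$ otherwise. In the first case,
$$
v_k^2=1-\frac{R_k(x)^2}{R_{k-1}(x)^2}\le2\ln\frac{R_{k-1}(x)}{R_k(x)}.
$$
Telescoping and (5) give $\|v\|\le a$. Let $k^*$ be the largest index with $x_{k^*}\ge20$, and put $v^*=v+ae_{k^*}$. Then $v^*\ge0$ and $\|v^*\|\le2a$.

Suppose $\|y-x\|\le5$ and $i$ is active at $y$. By (9), either $i=0$ or $x_i\ge26$. Admissibility gives $i<N$ and $x_{i+1}\ge20$, so $i<k^*$.

Write $R=R_i(x)$ and $\sigma=\sqrt{R^2-a^2}$. By (9), $R\le a+B+5\le a(B+6)$, so $v_k\ge x_k^+/R$ for all $k>i$. Therefore
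$$
R_i(y)\langle\nabla R_i(y),v^*\rangle=\sum_{k>i}y_k^+v_k+ay_{k^*}^+\ge\frac{\sigma^2-5\sigma}R+15a\ge R+14a-5\ge R+5\ge R_i(y).
$$
By (10), each nearby minimizer has $\langle g(w^j),v^*\rangle\ge ap$. The other minimizers contribute nonnegative amounts. Thus $2a\|g\|\ge\langle g,v^*\rangle\ge ap/3$. $\square$

### B.3 A zero-chain without critical points

Fix two $C^\infty$ functions on $\mathbb R$:

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
- $\chi$ equals $25$ on $(-\infty,0]$, equals $0$ on $[100,\infty)$, and satisfies $-\frac12\le\chi'\le0$.

For $u\in\mathbb R^N$, with the convention $\psi(u_0)=1$, put
$$
X_k(u)=u_k-2+\psi(u_{k-1})\chi(u_k),
$$
$$
V(u)=F_2(X(u))-F_2(X(0))+p\big[\ell((u_N-1)^+)-1\big]-p\big[\ell((-u-\mathbf 1)^+)-1\big].
$$

**Lemma 3.** *There is a universal constant $C_1\ge1$ such that:*

1. *$V$ is $C_1p$-smooth, and $p/12\le\|\nabla V\|\le C_1a$ everywhere.*
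2. *$V(0)=0$, and $V(u)\le B$ whenever $u_N\le1$.*
3. *If $1\le t\le N$ and $|u_k|<1$ for all $k\ge t$, then $V(u)=V(u_1,\dots,u_t,0,\dots,0)$.*
4. *$|V(u)-\langle\nabla V(u),u\rangle|\le C_1a\sqrt N(a+B)$ everywhere.*

*Proof.* The matrix $J_X$ is bidiagonal. Its entries are nonnegative and universally bounded, and its diagonal entries are at least $1/2$. The last two terms of $V$ are nondecreasing, $p$-Lipschitz and $p$-smooth. This gives the upper gradient bound. It also shows that every term of $V$ has a nonnegative gradient, so the terms cannot cancel.

If $u_N\ge3$ or some $u_k\le-3$, one of the last two terms has gradient norm at least $2p/\sqrt5$. Otherwise $X(u)$ is admissible. Indeed, $\psi(u_{k-1})=1$ implies $X_k\ge-3-2+25=20$. Also, $X_k\ge26$ implies $u_k\ge3$, hence $k<N$ and $\psi(u_k)=1$. Lemma 2 then gives $\|\nabla V\|\ge\frac12\|\nabla F_2(X(u))\|\ge p/12$.

For smoothness it suffices to consider $\|u-u'\|\le1$. The gradients of $F_2\circ X$ at these points differ by
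$$
J_X(u)^\top\big[\nabla F_2(X(u))-\nabla F_2(X(u'))\big]+\big[J_X(u)-J_X(u')\big]^\top\nabla F_2(X(u')).
$$
The first term is $O(p\|u-u'\|)$. Row $k$ of $J_X(u)-J_X(u')$ vanishes if $u_k'\ge101$. Otherwise $X_k(u')\le124$, so $\partial_kF_2(X(u'))\le248p$ by Lemma 2. That row is supported on columns $k-1$ and $k$, with entries $O(|u_{k-1}-u'_{k-1}|+|u_k-u_k'|)$. The second term is thus also $O(p\|u-u'\|)$. This proves Statement 1.

Statement 2 follows from the oscillation bound on $F_2$.

For Statement 3, note that $X_k(u)=u_k-2<0$ for all $k>t$. By Lemma 2, $F_2$ does not depend on the values of negative coordinates. The last two terms of $V$ do not depend on coordinates that stay in $(-1,1)$.

For Statement 4, Lemma 2 and the support of $\psi'$ show that $\partial_k(F_2\circ X)$ vanishes unless $|u_k|=O(a+B)$. So the first two terms of $V$ contribute $O(a\sqrt N(a+B))$. With $w=(-u-\mathbf 1)^+$, the last term contributes $p\,|(1-\sum_kw_k)/\ell(w)-1|\le p(1+\sqrt N)$. The term in $u_N$ is bounded in the same way. $\square$

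### B.4 Random embedding

*Proof of Theorem 1.* Put $\kappa_0=24(C_1+1)$ and $C_2=576(3C_1+1)$. Choose
$$
a=\sqrt{2\ln(H+6)},\qquad p=\max\Big\{1,\frac{\kappa_0a}\kappa\Big\},\qquad N=\Big\lfloor\frac{He^{-p}}{1500C_2}\Big\rfloor,\qquad h_0=\frac{pH}{C_2}.
$$
Since $p\le1+\kappa_0\sqrt{6\ln H}/\kappa$, it suffices to prove Statement 2 for $t\le N$. If $N=0$, an affine function works. Otherwise $B\le H/(3C_2)\le\min\{H,h_0/3\}$, and (5) holds.

*The instance.* Let $\phi=h_0-V$ and $E(u)=\phi(u)-\langle\nabla\phi(u),u\rangle$. By Lemma 3, $|E|\le E^*$ for some $E^*\ge1$ that is polynomial in $H$. Set
$$
r=24E^*,\qquad n=N+\lceil2r^2\ln(8N^2)\rceil,\qquad s(x)=\sqrt{1+\|x\|^2/r^2},\qquad\rho(x)=\frac x{s(x)}.
$$
The map $\rho$ is $1$-Lipschitz, and $\|\rho\|<r$. Let $U\in\mathbb R^{n\times N}$ have uniformly random orthonormal columns $U_1,\dots,U_N$, and define
$$
h(x)=s(x)\,\phi\big(U^\top\rho(x)\big).
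$$

*Statement 1.* Writing $u=U^\top\rho(x)$, we have
$$
\nabla h(x)=U\nabla\phi(u)+E(u)\rho(x)/r^2.
$$
The second term has norm at most $1/24$. Hence $p/24\le\|\nabla h\|\le(C_1+1)a$.

On the ball of radius $r$, the function $E$ is $2C_1pr$-Lipschitz, because
$$
E(u)-E(u')=\big[\phi(u)-\phi(u')-\langle\nabla\phi(u'),u-u'\rangle\big]-\langle\nabla\phi(u)-\nabla\phi(u'),u\rangle.
$$
So $\nabla h$ has Lipschitz constant at most $3C_1p+E^*/r^2\le(3C_1+1)p$.

Assumptions 1–3 therefore hold with $M=(C_1+1)a$, $D=24/p$ and $L=(3C_1+1)p$. These give $MD=\kappa_0a/p\le\kappa$ and $LD^2h(0)=H$. The rescaling of Section 2 yields Statement 1. It does not affect query counts, so we continue with the unscaled $h$.

*Statement 2.* Let $h^{(t)}$ be defined like $h$, with $U_{t+1},\dots,U_N$ replaced by zero. Run the algorithm for $N$ queries, answering query $t$ from $h^{(t)}$. In this run, $x^t$ depends only on the random seed and $U_1,\dots,U_{t-1}$.

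Conditionally on these, each $U_k$ with $k\ge t$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. By Fact 3 and a union bound, the event
$$
|\langle U_k,\rho(x^t)\rangle|<1\qquad\text{for all }1\le t\le k\le N
$$
has probability at least $1-2N^2e^{-(n-N)/(2r^2)}\ge3/4$.

On this event, Lemma 3(3) shows that $h=h^{(t)}$ in a neighborhood of $x^t$. By induction, the run coincides with the run on $h$. Lemma 3(2) and $s\ge1$ then give $h(x^t)\ge h_0-B>h(0)/2$ for every $t\le N$.

*Statement 3.* This follows by averaging over $U$, since $H/2\ge1$. $\square$

## C Proof of Theorem 2

We use only two properties. The function $\varphi$ is $2\kappa$-Lipschitz with $\varphi(0)-\inf\varphi\le2H$. By (4), until the algorithm halts, $\mathsf A_0$ uses one query and returns $y$ with $G_0(x,y)\ge3/4$.

A completed call of $\mathsf A_j$ with $j\ge1$ *accepts* if it returns the momentum point, and *splits* otherwise. Suppose a splitting call moves from $x$ to $y$ and then to $z$. Put $v_1=(y-x)/2^{j-1}$ and $v_2=(z-y)/2^{j-1}$. The parallelogram law gives
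$$
G_j(x,z)=\frac{G_{j-1}(x,y)+G_{j-1}(y,z)}2+\frac{\|v_1-v_2\|^2}{16}.\tag{12}
$$
The thresholds $b_j$ are nonincreasing. By induction, every completed call of $\mathsf A_j$ therefore achieves $G_j\ge b_j\ge1/4$.

**Lemma 4.** *Let $q_i$ be the largest number of queries in a completed call of $\mathsf A_{ik}$. Then $q_{i+1}\le\frac34\,2^kq_i+2^k$ for $0\le i<\tau$.*

*Proof.* Consider a completed call of $\mathsf A_{(i+1)k}$ and its recursion tree down to level $ik$. All levels above $ik$ use the same threshold $b=b_{ik}-1/(2\tau)$. Define the *surplus* of a call at level $j$ as its value of $G_j$ minus $b$. Every surplus is nonnegative, and those at level $ik$ are at least $1/(2\tau)$.

Take a splitting call with surplus $e$, whose two subcalls have surpluses $e_1,e_2$. Positivity of $G_{j-1}$ and the Lipschitz bound give $\|v_1\|,\|v_2\|\le8\kappa$. Put $v=(v_1+v_2)/2$. The rejected point is $w=x+2^jv_1$, while $z=x+2^jv$. Hence
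$$
0\le e\le G_j(x,z)-G_j(x,w)\le2\kappa\|v-v_1\|+\frac{\|v_1\|^2-\|v\|^2}4\le3\kappa\|v_1-v_2\|.
$$
Combining this with (12),
$$
e\ge\frac{e_1+e_2}2+\frac{e^2}{144\kappa^2}.\tag{13}
$$

Call a node *exposed* if all its proper ancestors in this tree split. Give a node at level $ik+d$ the weight $2^{d-k}$. Let $\beta$ be the total weight of the exposed nodes at level $ik$. The exposed accepting nodes above that level then have total weight $1-\beta$.

Let $S_0$ be the weighted sum of the surpluses of the exposed nodes at level $ik$, so that $S_0\ge\beta/(2\tau)$. For $1\le d\le k$, let $S_d$ be the corresponding sum over the exposed splitting nodes at level $ik+d$. Each level has total weight at most one, so (13) and the Cauchy–Schwarz inequality give
$$
S_d\ge S_{d-1}+\frac{S_d^2}{144\kappa^2}.
$$
If $\beta>0$, this implies $1/S_{d-1}-1/S_d\ge1/(144\kappa^2)$. Summing over $d$ gives $k/(144\kappa^2)\le1/S_0\le2\tau/\beta$. By the choice of $k$, we conclude that $\beta\le1/2$.

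An accepting node at level $ik+d$ calls $\mathsf A_{ik}$ at most $2^{d-1}$ times. The total number of such calls is thus at most $2^k(\beta+(1-\beta)/2)\le\frac34\,2^k$. Fewer than $2^k$ momentum points are queried above level $ik$. $\square$

*Proof of Theorem 2.* Put $\gamma_i=q_i/2^{ik}$. Then $\gamma_0\le1$, and Lemma 4 gives $\gamma_{i+1}\le\frac34\gamma_i+2^{-i}$. So $\gamma_i+4\cdot2^{-i}$ shrinks by a factor $3/4$ at each step, and $\gamma_\tau\le5(3/4)^\tau$.

Each completed call of $\mathsf A_{k\tau}$ lowers $\varphi$ by at least $2^{k\tau}/4$. There are at most $8H/2^{k\tau}$ such calls, and together they use at most $40(3/4)^\tau H$ queries. The initial query and the final, possibly interrupted, call use at most $2^{k\tau+1}$ more.

Since $k\le577\kappa^2\tau$,
$$
(4/3)^\tau\le2^{k\tau}\le e^{400\kappa^2\tau^2}\le\sqrt H.
$$
The total is therefore at most $42(3/4)^\tau H$. The claim follows from $\tau\ge\sqrt{\ln H}/(30\kappa)-1$ and $\ln(4/3)/30\ge1/105$. $\square$

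## D Proof of Theorem 3

By rescaling the argument and the values of $f$, the complexity depends only on $H$ and $\kappa$.

For Statement 1, take $L=\epsilon=1$ and $\varphi=2f$. Let $\mathsf A_0(x)=x-\nabla f(x)/\|\nabla f(x)\|$, and halt when $\|\nabla f\|<1$. Before halting, this unit step lowers $\varphi$ by at least $1$. Both properties used in Appendix C hold, so that proof applies unchanged.

For Statement 2, take $\epsilon=1$, $L=1+2\kappa_0^2$ and $\Delta=H/L$. If $\Delta<2$, the claim holds for small $c$, because at least one query is needed. Otherwise, let $h$ be given by Theorem 1 with parameters $\Delta$ and $\kappa'=\min\{\kappa,\kappa_0\sqrt\Delta\}$. Put $f=\zeta\circ h$, where
$$
\zeta(t)=\begin{cases}t,&t\ge\Delta/2,\\ \Delta/4+(t^+)^2/\Delta,&t<\Delta/2.\end{cases}
$$
Then $\|\nabla f\|\le\kappa$ and $f(0)-\inf f\le\Delta$. The gradient of $f$ has Lipschitz constant at most $1+2\kappa'^2/\Delta\le L$, and $\|\nabla f\|\ge1$ wherever $h\ge\Delta/2$.

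A local query to $f$ can be answered with one local query to $h$. By Theorem 1, at least $c\Delta\exp(-C\sqrt{\ln\Delta}/\kappa')$ queries are needed. Since $\sqrt{\ln\Delta}/\kappa'\le1+\sqrt{\ln H}/\kappa$, the claim follows after decreasing $c$. $\square$

## E Auxiliaries

We use three standard facts.

**Fact 1** (see [10]). If $F:\mathbb R^N\to\mathbb R$ is such that $F+p\|\cdot\|^2$ is convex and $F-p\|\cdot\|^2$ is concave, then $F$ is differentiable and $2p$-smooth.

**Fact 2** (Danskin [13]). Let $F(z)=\min_{y\in\mathcal Y}\Psi(z,y)$ on an open set, where $\mathcal Y$ is compact and $\Psi,\nabla_z\Psi$ are jointly continuous. Then the one-sided derivative of $F$ at $z$ in direction $v$ is the minimum of $\langle\nabla_z\Psi(z,y),v\rangle$ over the minimizers $y$. In Lemma 2, the bound $\|w\|\le B+1$ supplies the compact set locally.

**Fact 3** (see [14]). If $\theta$ is uniform on the unit sphere of $\mathbb R^d$ and $\|v\|\le1$, then $\Pr(|\langle\theta,v\rangle|\ge t)\le2e^{-dt^2/2}$ for every $t>0$.
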